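# Which Partitions are Solutions to Strictly Convex Parametric Quadratic Programs? A Semidefinite Criterion and a Universality Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— The critical regions of a strictly convex parametric quadratic program need not meet facet-to-facet. We ask which partitions of a polytope are formed by the critical regions of some such program, with no bound on the number of variables or constraints. It is shown that a partition occurs if and only if an explicit semidefinite program is feasible. Conversely, every rational semidefinite feasibility problem can be converted in polynomial time into an equivalent instance of this question, in which the partition is a facet-to-facet partition of a square. As a consequence, some partitions of a square with rational vertices occur only for programs with irrational data. Others occur for rational data, but only for data of superpolynomial length.**

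***Index Terms*— Parametric programming. Quadratic programming. Polyhedral partitions. Semidefinite programming.**

## I. Introduction

The solution to a strictly convex parametric quadratic program (pQP) divides the parameter space into polyhedral critical regions [2], [3]. Spjøtvold, Kerrigan, Jones, Tøndel and Johansen [1] showed by an example that these regions may violate the facet-to-facet property. Later exploration methods were designed to work without it [4], [5], [6]. The example raises a more basic question. If the critical regions need not form a polyhedral complex, which partitions can they form?

For linear programs with the parameter in the right-hand side, the linearity domains of the value function form a regular, or convexly liftable, partition. Such partitions are facet-to-facet and are recognized by a linear program [7], [8]. Inverse parametric optimization [9], [10], [11] recovers a prescribed *control law* from an optimization problem. In particular, every continuous piecewise affine law is a linear image of the minimizer of a parametric linear or quadratic program [10], [11]. These constructions may subdivide the given partition, and so do not determine which partitions occur. We are not aware of an earlier characterization for pQPs.

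We give such a characterization for partitions of a polytope, allowing any number of variables and constraints. A partition occurs exactly when it satisfies a semidefinite condition (Theorem 2 and Corollary 1). The main result is a converse (Theorem 3): the programs that produce a suitable facet-to-facet partition of a square reproduce the whole solution set of any given rational semidefinite feasibility problem. Recognizing pQP partitions from their vertices is therefore polynomial-time equivalent to semidefinite feasibility, already for two parameters. The construction rests on an orthogonality relation that is forced at the simplest violation of the facet-to-facet property.

Several ingredients are borrowed. Taking the convex hull of a graph as the constraint set is standard in inverse optimization [9], [11]. Gram matrices are used in a similar way for convex interpolation in [12]. Lemma 2 adapts the usual refinement argument for regular subdivisions [8]. Encoding arithmetic in planar pieces follows the pattern of the universality theorems for polytopes [13], and wires are crossed by a linear version of the exclusive-or crossover [14].

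## II. Preliminaries

We write $t_+:=\max(t,0)$. A *partition* of a full-dimensional polytope $\Theta\subset\mathbb R^s$ is a finite set $\mathcal R=\{R_1,\dots,R_K\}$ of full-dimensional polytopes, called *cells*, with union $\Theta$ and disjoint interiors. Two cells are *adjacent* if their intersection has dimension $s-1$. The partition is *facet-to-facet* if every such intersection is a facet of both cells. As the input to an algorithm, a partition is given by the rational vertices of its cells.

We study the program

$$\min_{x\in\mathbb R^n}\Big\{\tfrac12x^THx \;\Big|\; Ax\le b+S\theta\Big\},\qquad H=H^T>0, \tag{1}$$

which is assumed feasible for all $\theta\in\Theta$. A cost term $(c+F\theta)^Tx$ can be removed by a shift of $x$ that leaves the active sets unchanged. The minimizer is $x^*(\theta)$, and we write $\langle u,v\rangle:=u^THv$ and $|u|^2:=\langle u,u\rangle$. A *critical region* is the set of all $\theta\in\Theta$ for which a given set of constraints is exactly the set active at $x^*(\theta)$.

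*Definition 1 (Realization):* The program (1) is a *realization* of $\mathcal R$ if the closures of its full-dimensional critical regions are exactly the cells of $\mathcal R$. It is a realization *over* a subfield $\mathbb F\subseteq\mathbb R$ if the entries of $H,A,b,S$ lie in $\mathbb F$.

*Theorem 1 (Solution properties [2]):* The minimizer $x^*$ is continuous. Each critical region is convex, and $x^*$ is affine on it.

By the KKT conditions, for each $\theta$ there is a set $J$ of linearly independent rows of $A$ with

$$x^*(\theta)=H^{-1}A_J^T(A_JH^{-1}A_J^T)^{-1}(b_J+S_J\theta).$$

Hence $x^*(\theta)\in\mathbb F^n$ if the data lie in $\mathbb F$ and $\theta$ is rational. For rational data, the encoding length of $x^*(\theta)$ is polynomial in that of the data and $\theta$.

*Semidefinite feasibility* is the problem of deciding whether a real symmetric $m\times m$ matrix $X$ exists with

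$$X\succeq0,\qquad \operatorname{tr}(C_kX)=d_k\quad\text{for all }k, \tag{2}$$

for finitely many given integer symmetric matrices $C_k$ and integers $d_k$. Rational data, linear inequalities and several matrix constraints are brought to this form by scaling and by adding diagonal blocks.

## III. Realizable partitions

### A. A semidefinite criterion

*Theorem 2 (Criterion):* A partition $\mathcal R$ has a realization if and only if, for some $n$ and some inner product on $\mathbb R^n$, there are pairwise distinct affine maps $x_1,\dots,x_K:\mathbb R^s\to\mathbb R^n$ such that

$$\langle x_i(\theta),\,x_j(\theta')-x_i(\theta')\rangle\ge0\qquad\text{for all } i,j,\ \theta\in R_i,\ \theta'\in R_j. \tag{3}$$

More precisely, such families are exactly the families of affine pieces of the minimizers of realizations. If the vertices of the cells are rational, and the maps and the inner product are defined over $\mathbb F$, then the realization can be taken over $\mathbb F$.

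*Proof:* We use the following observation in both directions. Suppose that $x^*=x_i$ on $R_i$, with $x_i$ affine. The slack of each constraint is then a nonnegative affine function on $R_i$, so it is identically zero or positive on $\operatorname{int}(R_i)$. Thus the optimal active set is a constant $\mathcal A_i$ on $\operatorname{int}(R_i)$, and $\mathcal A_i$ is determined by the map $x_i$.

Let (1) realize $\mathcal R$, with affine pieces $x_i$. They are distinct because the sets $\mathcal A_i$ are distinct. Take $\theta\in\operatorname{int}(R_i)$ and $\theta'\in R_j$. For small $t>0$ the point $\theta_t:=\theta+t(\theta'-\theta)$ lies in $R_i$, and

$$(1-t)x_i(\theta)+t\,x_j(\theta')=x_i(\theta_t)+t\big(x_j(\theta')-x_i(\theta')\big)$$

is feasible for $\theta_t$. Optimality of $x_i(\theta_t)$ gives $\langle x_i(\theta_t),x_j(\theta')-x_i(\theta')\rangle\ge0$. Letting $t\to0$ proves (3) for interior $\theta$, and continuity gives the rest.

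Conversely, assume (3). Let $P$ be the convex hull of the points $(v,x_j(v))$, where $v$ is a vertex of $R_j$ and $j=1,\dots,K$. Describe $P$ by inequalities $Ax\le b+S\theta$, and let $H$ represent the inner product. Under the last hypothesis of the theorem, these data can be chosen in $\mathbb F$.

Fix $\theta\in R_i$. By (3), the affine function $(\theta',x)\mapsto\langle x_i(\theta),x-x_i(\theta')\rangle$ is nonnegative on $P$. Taking $\theta'=\theta$ shows that the feasible point $x_i(\theta)$ is the minimizer. If $\mathcal A_i=\mathcal A_j$, then $x_i=x_j$ by Theorem 1, so $i=j$. The critical region of $\mathcal A_i$ is therefore a convex set that contains $\operatorname{int}(R_i)$ and misses the interior of every other cell. Its closure is $R_i$. All remaining critical regions lie in the boundaries of the cells. ■

*Corollary 1 (Semidefinite test):* Deciding whether a partition has a realization reduces in polynomial time to semidefinite feasibility.

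*Proof:* The left side of (3) is affine in $\theta$ and in $\theta'$ separately, so it suffices to impose (3) at pairs of vertices. Each of these inequalities is linear in the Gram matrix $G$ of the $K(s+1)$ coefficient vectors of the maps $x_i$. Since (3) is invariant under scaling, $x_i\ne x_j$ can be replaced by the condition that the squared distances between corresponding coefficient vectors sum to at least one. This is also linear in $G$. Finally, the Gram matrices are exactly the matrices $G\succeq0$. ■

### B. Folds and the facet-to-facet property

*Lemma 1 (Folds):* Let $x_1,\dots,x_K$ be the pieces of a realization. Let $R_i$ and $R_j$ be adjacent, and let $\ell$ be an affine function that vanishes on $R_i\cap R_j$ and is positive on $\operatorname{int}(R_j)$. Then $x_j-x_i=\ell z$ for a vector $z\neq0$, called the *fold*, and $\langle x_i(\theta),z\rangle\ge0$ for all $\theta\in R_i$. In particular, if $R_i$ has two folds pointing in opposite directions $\pm z$, then $\langle x_i,z\rangle$ is identically zero.

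*Proof:* The maps $x_i$ and $x_j$ are distinct and agree on the hyperplane $\ell=0$, which gives $z$. Now apply (3) with $\theta'\in\operatorname{int}(R_j)$. ■

Two cells that are adjacent to a third cell along the same facet cannot be adjacent to each other, since their maps would agree on two different hyperplanes. Thus a T-shaped junction of three cells never occurs. The simplest violation of the facet-to-facet property in the plane has three cells on one side of an edge and one cell on the other.

*Example 1:* On $\Theta=[-2,2]\times[-1,1]$, minimize $\frac12(x_1^2+x_2^2)$ subject to

$$|x_1-\theta_1|\le x_2-3,\qquad x_2\ge3+\theta_2 .$$

Here $x_1,x_2$ denote the components of $x$. The minimizer is

$$x_2^*=3+(\theta_2)_+,\qquad x_1^*=\operatorname{sign}(\theta_1)\big(|\theta_1|-(\theta_2)_+\big)_+ .$$

The lower half of $\Theta$ is one cell, and the rays $\theta_2=|\theta_1|$ cut the upper half into three. The middle wedge has the folds $(1,0)$ and $(-1,0)$, and $x_1^*$ vanishes on it, as Lemma 1 requires.

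Opposite folds are forced at every junction of this shape, because the maps of the two outer cells agree on the line that carries the edge. A violation of the facet-to-facet property thus turns two of the inequalities (3) into an equation. Section IV uses the same effect inside a facet-to-facet partition.

### C. Gluing

The next lemma allows (3) to be checked locally.

*Lemma 2 (Gluing):* Let $\mathcal T$ be the partition of $\Theta$ into the maximal linearity domains of a convex piecewise affine function $\omega\ge1$, and let $\mathcal R$ refine $\mathcal T$. Let $x:\Theta\to\mathbb R^n$ be continuous, with affine piece $x_i$ on $R_i$. Suppose that (3) holds, and that $x_i\neq x_j$ for $i\ne j$, whenever $R_i$ and $R_j$ lie in the same member of $\mathcal T$. Then, for all large $M$, the pieces of $(x,M\omega)$ satisfy the conditions of Theorem 2 in the orthogonal sum $\mathbb R^n\oplus\mathbb R$.

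*Proof:* Let $\omega_i$ be the piece of $\omega$ on $R_i$, and let $\tau\in\mathcal T$ contain $R_i$. At vertices $v$ of $R_i$ and $w$ of $R_j$, the left side of (3) becomes

$$\langle x_i(v),x(w)-x_i(w)\rangle+M^2\omega(v)\big(\omega(w)-\omega_i(w)\big).$$

If $w\in\tau$, the second term is zero. The first is then nonnegative, because $w$ lies in some cell contained in $\tau$. If $w\notin\tau$, the second term is positive and dominates for large $M$. Pieces in different members of $\mathcal T$ differ in the last coordinate. ■

## IV. A universality theorem

*Theorem 3 (Universality):* From the data of (2) one can compute in polynomial time

- a facet-to-facet partition $\mathcal R$ of a square in $\mathbb R^2$, with vertices in $\frac1{60}\mathbb Z^2$, and
- expressions $u_0,\dots,u_m$, each an integer combination of the values of $x^*$ at no more than six points of $\frac12\mathbb Z^2$,

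with the following property. Every realization of $\mathcal R$ has $u_0\ne0$, and for every subfield $\mathbb F\subseteq\mathbb R$ the matrices

$$X=\Big(\frac{\langle u_i,u_j\rangle}{\langle u_0,u_0\rangle}\Big)_{i,j=1}^m \tag{4}$$

obtained from realizations over $\mathbb F$ are exactly the solutions of (2) with entries in $\mathbb F$. In particular, $\mathcal R$ has a realization if and only if (2) is feasible.

We first translate (2) into a planar network that carries vectors, and then translate the network into a partition.

### A. From semidefinite programs to networks

*Definition 2 (Network):* A *network* is a finite graph, whose edges are called *arcs*, in which every node has degree three and is of one of three types:

- a *copy node*;
- a *sum node*, with two inputs and one output;
- a *test node*, with arcs marked $z$, $z'$ and $g$.

A *flow* assigns to each arc a nonzero vector in a Euclidean space. The three values at a copy node must be equal, and the output of a sum node must be the sum of its inputs. A flow is *orthogonal* if $\langle z,g\rangle=0$ at every test node. It is *pointed* if at no sum node is one input a negative multiple of the other.

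*Lemma 3 (Networks):* From (2) one can compute in polynomial time a network with distinguished arcs $e_*,e_0,\dots,e_m$, and a crossing-free drawing of it along the lines of a square grid of polynomial size. At each test node, the arcs $z,z',g$ leave to the right, upwards and downwards, respectively. Given a flow, let $a_i$ be the value on $e_i$ minus the value on $e_*$. Then:

1. Every flow has $z'=-z$ at every test node.
2. For every orthogonal flow, $a_0\neq0$ and the matrix $(\langle a_i,a_j\rangle/|a_0|^2)_{i,j=1}^m$ solves (2).
3. Every solution of (2) over $\mathbb F$ arises in this way from a pointed orthogonal flow whose vectors and inner product are defined over $\mathbb F$.

*Proof: Step 1: sums and orthogonality relations.* We write (2) as a system in vector unknowns $a_0,a_1,\dots$, with relations of the forms $a_i+a_j=a_l$ and $a_i\perp a_j$, and the side condition $a_0\ne0$. By doubling, adding and subtracting, any integer combination of unknowns can be made an unknown, using polynomially many relations. The zero vector is defined by $a+a=a$.

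Put $X_{ij}=\langle a_i,a_j\rangle/|a_0|^2$ for $1\le i,j\le m$. Then $X\succeq0$ holds automatically, and the $k$th equation of (2) reads

$$\sum_{l=0}^m\langle a_l,\beta_l\rangle=0,\qquad \beta_0:=-d_ka_0,\quad \beta_l:=\sum_{j=1}^m(C_k)_{lj}a_j\quad(l\ge1).$$

For this equation, introduce unknowns $a_l',\beta_l'$ for $l=0,\dots,m$. Require them to be orthogonal to $a_0,\dots,a_m$, and to $a_h',\beta_h'$ for $h\ne l$. Require also

$$(a_l+a_l')\perp(\beta_l-\beta_l'),\qquad \textstyle\sum_la_l'\perp\sum_l\beta_l'.$$

The first relation says that $\langle a_l',\beta_l'\rangle=\langle a_l,\beta_l\rangle$, and the second is then the required equation.

Conversely, let $X$ solve (2) over $\mathbb F$. Take for $a_1,\dots,a_m$ the images of the unit vectors in $\mathbb F^m/\ker X$, with the inner product induced by $X$. Adjoin an orthogonal unit vector $a_0$. Take for each pair $(a_l',\beta_l')$ a copy of $(a_l,\beta_l)$ in a new orthogonal copy of this space. This solves the system over $\mathbb F$.

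*Step 2: moving all vectors into an open halfspace.* Introduce new unknowns $p,q,o$, and replace each unknown $a_i$ of Step 1 by two unknowns $P_i,Q_i$. Impose

$$p\perp q,\qquad o+p=P_0,\qquad P_i+q=Q_i+p,\qquad P_i\perp q,\qquad Q_i\perp p .$$

Replace each relation $a_i+a_j=a_l$ by $P_i+P_j=P_l+p$, and each relation $a_i\perp a_j$ by $P_i\perp Q_j$. An equality between two sums is written as two sum relations with a common new output.

Given a solution in nonzero vectors, put $a_i:=P_i-p$. Then $Q_i=a_i+q$, and $a_i$ is orthogonal to $p$ and $q$. The relations of Step 1 follow, and $a_0=o\ne0$.

Conversely, given a solution of Step 1, adjoin orthonormal vectors $p,q$ orthogonal to all the $a_i$. Put $P_i=a_i+p$, $Q_i=a_i+q$ and $o=a_0$. For a large integer $\rho$, the vector $\xi:=a_0+\rho(p+q)$ has positive inner product with every unknown.

*Step 3: the network.* For each relation $z\perp g$, introduce unknowns $w,z'$, the two relations

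$$z+g=w,\qquad w+z'=g,$$

and a test node on $(z,z',g)$. These relations force $z'=-z$. Make a sum node for each sum relation, listing $o+p=P_0$ twice, so that every unknown occurs at least twice. Join the occurrences of each unknown by a tree of copy nodes, which is a single arc if there are two occurrences. Let $e_*$ and $e_i$ be arcs carrying $p$ and $P_i$. Properties 1 and 2 now hold.

In the solution constructed above, all values except the $z'$ have positive inner product with $\xi$. A sum node with input $z'$ has the inputs $z+g$ and $-z$, which are linearly independent. The flow is therefore pointed, and property 3 holds.

*Step 4: the drawing.* Each $z'$ is a single arc joining a test node to its own sum node. Draw each such pair in a fixed small picture, with the prescribed directions at the test node. Place these pictures and the other nodes far apart in a row. Route every remaining arc along its own horizontal track and its own two vertical lines. All crossings are then transversal crossings of two arcs, and none involves an arc $z'$.

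After scaling by a constant, replace each crossing of arcs carrying $u$ and $v$ by a network with three copy nodes and three sum nodes that states

$$u+v=w,\qquad u+v'=w,\qquad u'+v=w .$$

The copy nodes duplicate $u$, $v$ and $w$. The six nodes form two 4-cycles with a common arc, so this network is planar, and its loose ends have the cyclic order $u,v,u',v'$. It forces $u'=u$ and $v'=v$. The only new value is $u+v$, which has positive inner product with $\xi$. Properties 1–3 are preserved. ■

### B. From networks to partitions

Represent the grid point $(i,j)$ of the drawing by the unit square with lower left corner $(3i,3j)$. Represent each unit segment of the drawing by the two unit squares between those of its ends. Let $\Theta$ be a large square with integer corners that contains all of these in its interior.

Cut every unit square of $\Theta$ along the diagonal from its upper left to its lower right corner, and let $\mathcal T$ be the resulting set of triangles. They are the linearity domains of $\omega:=1+\sum|\ell|$, where the sum has one integer affine function $\ell$ for each horizontal, vertical and diagonal line used.

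Call a side of a unit square *open* if the drawing passes through it. A *test square* is the square of a test node. In any other square, call the diagonal open if both triangles contain an open side of the square. Each triangle outside the test squares then has zero, two or three open edges. The triangles with three open edges correspond to the copy and sum nodes.

For an edge $e=[v,w]$ and a map $x$, define the second difference

$$\delta_ex:=x(v)+x(w)-2x\big(\tfrac{v+w}2\big).$$

Consider a triangle outside the test squares, with barycentric coordinates $\mu_1,\mu_2,\mu_3$ and edges $12,13,23$. Subdivide it into the common linearity domains of the convex functions $\varphi_k$ in Table I. We call the subdivided triangle a *tile*. The last column of the table refers to a map

$$x=\text{affine map}+\sum_kz_k\varphi_k . \tag{5}$$

**Table I. The tiles. Second differences that are not listed are zero.**

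| Tile | Open edges | Functions $\varphi_k$ | Second differences |
|---|---|---|---|
| empty | none | none | |
| wire | $12,13$ | $(2\mu_1-1)_+$ | $\delta_{12}=\delta_{13}=z_1$ |
| copy | all | $\max(\mu_1,\mu_2,\mu_3)$ | $\delta_{12}=\delta_{13}=\delta_{23}=z_1$ |
| sum | all, with output $23$ | $(2\mu_2-1)_+,\ (2\mu_3-1)_+$ | $\delta_{12}=z_1,\ \delta_{13}=z_2,\ \delta_{23}=z_1+z_2$ |

In a test square, with local coordinates $(t_1,t_2)\in[0,1]^2$, use the functions

$$\varphi_1=(t_1-2t_2)_+,\qquad \varphi_2=(t_2-2t_1)_+,$$
$$\varphi_3=(1-2t_1-t_2)_+,\qquad \varphi_4=(t_1+t_2-1)_+ .$$

The crease of $\varphi_4$ is the diagonal. For a map (5), the second differences on the right, top, bottom and left sides are $z_1$, $z_2$, $z_3$ and $0$. Inside the square, the four creases meet only in pairs, at

$$(\tfrac25,\tfrac15),\quad(\tfrac14,\tfrac12),\quad(\tfrac23,\tfrac13),\quad(\tfrac13,\tfrac23).$$

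Let $\mathcal R$ be the set of all cells obtained. Its vertices lie in $\frac1{60}\mathbb Z^2$. Within each tile and each test square, the cells meet facet-to-facet. An edge shared by two of these pieces is split at its midpoint from both sides if it is open, and from neither side otherwise. Hence $\mathcal R$ is facet-to-facet.

*Lemma 4 (Normal form):* A continuous map on a tile or a test square that is affine on each cell has the form (5).

*Proof:* Except in the copy tile, the cells are cut out by lines $\ell_k=0$, no three of which meet at an interior point. By continuity, the affine piece changes by $\ell_k$ times a vector across each segment of the $k$th line. Going once around a crossing of two lines shows that this vector is the same on both sides of the crossing, because the two affine functions are linearly independent. Subtracting suitable terms $z_k\varphi_k$ therefore leaves an affine map.

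In the copy tile, each cell contains the centroid and two edge midpoints. A scalar function that is affine on the cells is thus determined by four values. The affine functions and $\varphi_1$ already span a space of dimension four. ■

### C. Correctness of the construction

For each distinguished arc, choose an open side through which it passes. Let $u_i$ be the second difference of $x^*$ on the side chosen for $e_i$, minus that on the side chosen for $e_*$.

*Proof of Theorem 3:* The construction clearly takes polynomial time. We prove the two inclusions.

*Every realization gives a solution.* Let (1) realize $\mathcal R$. By Lemma 4 and Table I, the second differences of $x^*$ are constant along each arc and satisfy the equations at the copy and sum nodes. Each arc passes through a wire tile. The two cells of that tile carry distinct affine maps, so the value on the arc is nonzero. We thus have a flow.

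By Lemma 3, in each test square $z_1=z$, $z_2=-z$ and $z_3=g$, where $z$ and $g$ are the values at the test node. Consider the wedge $\frac12t_1\le t_2\le2t_1$. Below the diagonal, the crease of $\varphi_3$ divides it into two cells. Each of them has a neighbor across the crease of $\varphi_1$, with fold $z$, and a neighbor across the crease of $\varphi_2$, with fold $-z$.

By Lemma 1, $\langle x^*,z\rangle$ vanishes on both cells. Their affine maps differ by $(1-2t_1-t_2)g$, so $\langle g,z\rangle=0$. The flow is therefore orthogonal. By Lemma 3, $u_0\ne0$ and (4) solves (2). If the data lie in $\mathbb F$, so do the entries of (4).

*Every solution comes from a realization.* Let $X$ solve (2) over $\mathbb F$, and take a pointed orthogonal flow over $\mathbb F$ as in Lemma 3. We construct a map $x$ to which Lemma 2 applies.

On a test square with values $z,-z,g$, put

$$x:=\psi z+(1+\varphi_3)g,\qquad \psi:=\varphi_1-\varphi_2 . \tag{6}$$

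Call a point of $\mathbb Z^2\cap\Theta$ *ordinary* if it is not a corner of a test square. Because of the spacing by three, the nonempty tiles containing an ordinary point $v$ belong either to a single arc, or to a single copy or sum node and the arcs at that node. Hence some vector $\xi_v$ has positive inner product with all values carried by these tiles. At a sum node with inputs $y,y'$, the vector $y/|y|+y'/|y'|$ has this property, since the flow is pointed. The condition on $\xi_v$ is open, so we may take $\xi_v$ over $\mathbb F$.

Put $x(v):=\Lambda\xi_v$, where $\Lambda$ is a large integer. On each tile, let $x$ be the unique map (5) that has the vectors $z_k$ prescribed by the flow and the given values at the three vertices. On a shared edge, the two definitions are affine on each half, and have the same end values and the same second difference. Thus $x$ is continuous.

Next we verify (3) for two cells in the same triangle. Write $\varphi_{k,i}$ and $\psi_i$ for the affine pieces on $R_i$.

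In a test square, $z\perp g$ gives

$$\langle x,z\rangle=|z|^2\psi,\qquad\langle x,g\rangle=|g|^2(1+\varphi_3)>0. \tag{7}$$

The left side of (3) is therefore

$$|z|^2\,\psi(\theta)\,(\psi-\psi_i)(\theta')+\langle x(\theta),g\rangle\,(\varphi_3-\varphi_{3,i})(\theta').$$

The second term is nonnegative because $\varphi_3$ is convex. For the first, note that $t_1-2t_2\le\psi\le2t_1-t_2$ on the whole square. There are three cases:

- If $\psi_i=t_1-2t_2$, then $\psi(\theta)\ge0$ and $\psi-\psi_i\ge0$.
- If $\psi_i=2t_1-t_2$, then $\psi(\theta)\le0$ and $\psi-\psi_i\le0$.
- If $\psi_i=0$, then $\psi(\theta)=0$.

In each case the first term is nonnegative.

In a tile, the left side of (3) is

$$\sum_k\langle x(\theta),z_k\rangle\,(\varphi_k-\varphi_{k,i})(\theta').$$

Since the $\varphi_k$ are convex, it suffices to show that $\langle x(\theta),z_k\rangle\ge0$ at each vertex $\theta$ of each cell. Suppose first that $\theta$ has positive barycentric weight on an ordinary vertex of the triangle. Then $\langle x(\theta),z_k\rangle$ is a positive multiple of $\Lambda$ plus a constant, and so is positive for large $\Lambda$.

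Otherwise the tile is a wire in a square next to a test square, and $\theta$ lies on the side that the two squares share. We use (7). On the right side, the wire carries $z$ and $\psi\ge0$. On the top side, it carries $-z$ and $\psi\le0$. On the bottom side, it carries $g$ and $\langle x,g\rangle>0$. The inequality holds in all three cases.

The pieces of $x$ within one triangle are distinct. In wire and copy tiles this holds because $z_1\neq0$. In a sum tile it holds because $z_1,z_2\ne0$ and the functions $2\mu_2-1$ and $2\mu_3-1$ are linearly independent. In a test square it holds because $z$ and $g$ are linearly independent.

By Lemma 2 and Theorem 2, for a large integer $M$ the map $(x,M\omega)$ is the minimizer of a realization of $\mathcal R$ over $\mathbb F$. Since $\omega$ is affine on each edge of $\mathcal T$, we have $u_i=(a_i,0)$. Hence (4) equals $X$. ■

## V. Consequences and examples

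A regular partition with rational vertices has a rational convex lifting $\omega\ge1$ of polynomial encoding length, found by linear programming. It is realized by minimizing $\frac12x^2$ subject to $x\ge\omega(\theta)$. The results of this section show how differently general pQP partitions behave.

*Corollary 2 (Complexity):* Deciding whether a partition, given by its vertices, has a realization is polynomial-time equivalent to semidefinite feasibility. This remains true for facet-to-facet partitions of a square.

*Proof:* Combine Corollary 1 and Theorem 3. ■

In particular, by [15], the problem is at least as hard as comparing two numbers given by arithmetic circuits.

*Corollary 3 (Irrational data):* For every real algebraic number $\alpha$, there is a facet-to-facet partition of a square, with rational vertices, that has a realization over a subfield $\mathbb F\subseteq\mathbb R$ if and only if $\alpha\in\mathbb F$.

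*Proof:* We may assume that the minimal polynomial $f$ of $\alpha$ has degree $d\ge2$. Choose rationals $r<\alpha<r'$ such that $[r,r']$ contains no other root of $f$. We use moment matrices in the standard way. Consider linear functionals $L$ on $\mathbb R[t]/(f)$ that satisfy

$$L(1)=1,\qquad L(h^2)\ge0,\qquad L\big((t-r)(r'-t)h^2\big)\ge0\quad\text{for all }h .$$

These are rational semidefinite constraints on $L(1),\dots,L(t^{d-1})$. They can be written in the form (2), with $X$ the block diagonal matrix formed by the two moment matrices.

The algebra $\mathbb R[t]/(f)$ is a product of copies of $\mathbb R$ and $\mathbb C$. Every element of $\mathbb C$ is a square, so $L$ vanishes on the complex factors. It gives nonnegative weights to the real roots, and the last condition removes all of these except $\alpha$. Thus $L$ is evaluation at $\alpha$. The unique solution $X$ has entries in $\mathbb Q(\alpha)$, and one of them is $\alpha$. Now apply Theorem 3. ■

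Taking $\alpha=\sqrt2$ gives a rational partition that is the solution to a strictly convex pQP, but not to any with rational data, however many variables and constraints are used.

*Corollary 4 (Long data):* There are a constant $c>0$ and facet-to-facet partitions $\mathcal R_k$ of squares, of encoding length polynomial in $k$, with the following property. Each $\mathcal R_k$ has a rational realization, and for large $k$ every rational realization has encoding length at least $2^{ck}$.

*Proof:* Apply Theorem 3 to Khachiyan's example (see [16]):

$$y_0=2,\qquad\begin{bmatrix}y_{i+1}&y_i\\y_i&1\end{bmatrix}\succeq0,\quad i=0,\dots,k-1 .$$

It has rational solutions, and every solution has $y_k\ge2^{2^k}$. For a rational realization of encoding length $N$, the entries of (4) have encoding length polynomial in $N+k$, by Section II. One of them is $y_k$, whose encoding length is at least $2^k$. ■

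## VI. Conclusion

The partitions of a polytope that arise from strictly convex pQPs are exactly those that satisfy the semidefinite condition (3). The facet-to-facet property is neither necessary nor sufficient for this condition. Even within the facet-to-facet partitions of a square, recognizing the realizable ones is equivalent to semidefinite feasibility, and every real algebraic number is needed in the data of some realization.

The construction uses cells that are not triangles and places no bound on the number of decision variables. We do not know whether every triangulation of a convex polygon has a realization, and we have not determined the least number of variables that a realizable partition requires.

## References

[1] J. Spjøtvold, E. C. Kerrigan, C. N. Jones, P. Tøndel, and T. A. Johansen, "The facet-to-facet property of solutions to convex parametric quadratic programs and a new exploration strategy." Journal version: "On the facet-to-facet property of solutions to convex parametric quadratic programs," *Automatica*, vol. 42, no. 12, pp. 2209–2214, 2006.

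[2] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, pp. 3–20, 2002.

[3] P. Tøndel, T. A. Johansen, and A. Bemporad, "An algorithm for multi-parametric quadratic programming and explicit MPC solutions," *Automatica*, vol. 39, no. 3, pp. 489–497, 2003.

[4] P. Patrinos and H. Sarimveis, "A new algorithm for solving convex parametric quadratic programs based on graphical derivatives of solution mappings," *Automatica*, vol. 46, no. 9, pp. 1405–1418, 2010.

[5] S. Columbano, K. Fukuda, and C. N. Jones, "An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices," arXiv:0807.2318, 2008.

[6] D. Arnström and D. Axehill, "A high-performant multi-parametric quadratic programming solver," arXiv:2404.05511, 2024.

[7] F. Aurenhammer, "A criterion for the affine equivalence of cell complexes in $\mathbb R^d$ and convex polyhedra in $\mathbb R^{d+1}$," *Discrete & Computational Geometry*, vol. 2, pp. 49–64, 1987.

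[8] J. A. De Loera, J. Rambau, and F. Santos, *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

[9] M. Baes, M. Diehl, and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming," *IEEE Trans. on Automatic Control*, vol. 53, no. 8, pp. 1963–1967, 2008.

[10] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Trans. on Automatic Control*, vol. 60, 2015.

[11] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, "Constructive solution of inverse parametric linear/quadratic programming problems," *Journal of Optimization Theory and Applications*, vol. 172, pp. 623–648, 2017.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

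[13] J. Richter-Gebert, *Realization Spaces of Polytopes*, Lecture Notes in Mathematics, vol. 1643. Springer, 1996.

[14] W. F. McColl, "Planar crossovers," *IEEE Trans. on Computers*, vol. C-30, no. 3, pp. 223–225, 1981.

[15] S. P. Tarasov and M. N. Vyalyi, "Semidefinite programming and arithmetic circuit evaluation," *Discrete Applied Mathematics*, vol. 156, pp. 2070–2078, 2008.

[16] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications," *Mathematical Programming*, vol. 77, pp. 129–162, 1997.
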